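# Disentangling a Mixture of Interventions Without Knowing the Causal Bayesian Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a mixture of interventions on a discrete causal Bayesian network whose graph, probability tables, intervention targets and mixing proportions are all unknown. Each intervention changes at most $k$ mechanisms. The number of components is unrestricted, and the unperturbed baseline distribution need not be one of them.

For positive, faithful networks of bounded in-degree, we prove that a mixture of full support determines its baseline up to a factor that involves a bounded number of variables. If the interventions are perfect, leave some value of each variable unused, and are spread over the network, the baseline is determined exactly. For generic proportions, under a further condition that is automatic when $k=1$, so are all the components and their labels.

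If Markov blankets have size at most $D$, marginals on $(2k+1)(2D+1)$ variables suffice, and this order is optimal when $D=0$. For fixed $k$ and $D$ we learn the baseline from estimated marginals in polynomial time. For single-node interventions we also learn the interventions, their proportions and the direction of every edge at a target.

## 1 Introduction

### 1.1 Motivation

Data from a system under several simultaneous interventions follow a mixture of interventional distributions. Sinha et al. (2019) showed that the mixing proportions can be recovered from aggregate observations, provided each variable has a value that no intervention forces. Their method takes the causal network as an input. They left open the treatment of richer interventions and, as a more ambitious goal, of an unknown network.

**Motivation from continuous experimentation.** In their application the network is learned during a period of stable metrics. A business that is always running tests has no such period. Its reports describe only the mixture, and the behaviour against which deviations should be measured has never been observed. Fitting a network to the mixture does not help, since the fitted tables absorb the deviations.

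**Research problem.** We ask whether the mixture alone, or its marginals on a few variables, determines the baseline, the interventions and the causal graph.

**Caveat and assumptions.** In general it does not. An intervention that fires independently of all others is indistinguishable from noise in its target's mechanism (Example 1). But if no sample has more than $k$ targets, then $k$ interventions in one part of the network rule out any intervention elsewhere. This dependence between distant variables is what we exploit. It requires the interventions to be spread over the network.

### 1.2 Our contributions

- **The baseline is identifiable.** Two explanations of the same positive mixture have baselines whose ratio depends on a number of variables bounded independently of the size of the network and of the number of components. For spread interventions the baselines are equal (Theorem 1(a),(b)). Out-degrees may be unbounded, and the competing explanation may use arbitrary mechanism changes.
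- **Labels can be recovered.** For generic proportions, the mixture carries the same information as baseline data together with separately labelled experiments (Theorem 1(c)). With enough targets it determines the whole network (Corollary 1).
- **Aggregates suffice.** For bounded Markov blankets, these conclusions follow from marginals of bounded order (Theorem 2).
- **Recovery is efficient.** We learn the baseline in polynomial time for each fixed $k$ (Theorem 3). In the single-node model of Sinha et al. we also recover the interventions and the mechanisms of their targets (Theorem 4).

### 1.3 Relevant prior work

The closest work is that of Kumar and Sinha (2021), who extend the identifiability theorem of Sinha et al. to arbitrary target sets, still on a known network. We use the exclusion assumption of these two papers. Step 3 of our main proof also borrows Kumar and Sinha's device of evaluating a mixture at assignments completed by excluded values.

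For unknown networks, Thiesson et al. (1998) and Faria, Martins and Figueiredo (2022) give likelihood-based heuristics. Kumar, Shiragur and Uhler (2024) prove recovery for linear Gaussian models with a fixed number of single-node interventions, and use observational samples to find the graph. Their argument rests on the identifiability of Gaussian mixtures, which has no counterpart for categorical variables.

General mixtures of discrete graphical models are treated by Anandkumar et al. (2012), Gordon et al. (2023) and Mazaheri et al. (2026). We take from this line the idea of conditioning on the Markov blankets of several variables at once. Its results require components that are separated or in general position. Ours are very far from that, since any two share all but $2k$ of their tables.

One special case is implicit in algebraic statistics. For independent binary variables and $k=1$, the mixture lies on the tangential variety of the Segre variety. The cumulant formula of Sturmfels and Zwiernik (2013, Theorem 4.1) then gives the baseline from three-way marginals.

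Finally, Lemma 2 is in the spirit of the junta theorem of Nisan and Szegedy (1994), and Step 2 of our algorithm adapts the neighbourhood search of Bresler, Mossel and Sly (2008). We prove everything that we use from these works.

### 1.4 Preliminaries

Variable $X_i$, $i\in[n]$, takes values in a set $C_i$ with $2\le|C_i|\le q$. A network $\mathcal M=(G,\theta)$ has *baseline*
$$P(x)=\prod_i\theta_i(x_i\mid x_{\mathrm{Pa}(i)}).$$
The *family* of $i$ is $\{i\}\cup\mathrm{Pa}(i)$. The *moral graph* $H$ joins two nodes that lie in a common family. The neighbours of $i$ in $H$ form its Markov blanket $N_i$. We write $N[i]=N_i\cup\{i\}$ and $N(I)=\bigcup_{i\in I}N_i$. "Adjacent" refers to $G$, and "independent set" refers to $H$ unless stated otherwise.

Let $p_i(\cdot\mid x_{N_i})$ be the law of $X_i$ under $P$ given all other variables. Every network in this paper is positive and faithful. We use only two consequences of faithfulness: $p_i$ depends on every variable in $N_i$, and $P$ determines the skeleton of $G$.

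**Definition 1 ($k$-mixture).** An intervention $t$ has a target set $S_t$ and replaces each $\theta_j$, $j\in S_t$, by an arbitrary table $\theta_j^t(x_j\mid x_{\mathrm{Pa}(j)})$. The resulting distribution is $P_t$.

- It is *perfect* if it forces each target to a constant. We then identify $t$ with that partial assignment.
- It is *soft* if each new table is positive and differs from the old one at every parent configuration.

The empty intervention is of both kinds. For $k\ge1$, a *$k$-mixture* $\mathcal E=(\mathcal M,T,\pi)$ consists of a network, a finite set $T$ of interventions with at most $k$ targets each, and positive proportions summing to one. Its distribution is $Q=\sum_{t\in T}\pi_tP_t$.

Our proofs work with the likelihood ratio
$$L=\frac QP=\sum_{t\in T}\pi_tL_t,\qquad L_t=\prod_{j\in S_t}\frac{\theta_j^t}{\theta_j}.\tag{1}$$
Primes denote the objects attached to a second mixture $\mathcal E'$. A statement holds for *generic* proportions if it holds outside finitely many proper linear subspaces of $\mathbb R^T$, depending only on $\mathcal M$ and $T$. These meet the simplex in a null set.

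A function has *degree* at most $e$ if it is a sum of functions of at most $e$ variables each. Put $\partial_i^{\alpha,\beta}f=f|_{x_i=\alpha}-f|_{x_i=\beta}$ and $\partial_I^{u,v}=\prod_{i\in I}\partial_i^{u_i,v_i}$. We omit superscripts when they do not matter. A marginal of *order* $r$ is a marginal on at most $r$ variables.

### 1.5 Organization of the paper

Section 2 gives the obstructions, the assumptions and the main theorem. Section 3 treats aggregate observations and algorithms. Section 4 lists what remains open. Supporting proofs are in the appendices.

## 2 Problem statement, assumptions and identifiability

**Problem 1.** Given $k$, a sparsity bound on the network, and the distribution $Q$ of a $k$-mixture (or estimates of its low-order marginals), recover $P$, $T$, $\pi$ and $G$.

Some sparsity bound is needed, because a complete graph fits any distribution without interventions.

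### 2.1 Identifiability issues

**Example 1.** Suppose a node $a$ is a target of every intervention in $T$ that has exactly $k$ targets. For a value $\alpha$ and small $\varepsilon>0$, define $\theta_a'$ by
$$\theta_a=(1-\varepsilon)\theta_a'+\varepsilon\,\mathbf 1[x_a=\alpha],$$
and keep the other tables. Components with $a\in S_t$ are unchanged. Every other component equals $(1-\varepsilon)P'_t+\varepsilon P'_{t\cup\{X_a=\alpha\}}$. Thus $Q$ is also a $k$-mixture over a different baseline, on the same graph.

**Example 2.** Take $X_1\to X_2$ binary, and mix equally the four interventions that force a subset of the variables to 1. If $X_1$ and $X_2$ were independent, both orientations would give the same four distributions, which form a basis of $\mathbb R^4$. For weak dependence, $Q$ therefore has positive coefficients in the basis belonging to $X_2\to X_1$ as well. So on an open set of parameters, even $P$ and $Q$ together do not determine the components.

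### 2.2 Assumptions to ensure identifiability

**Assumption 1 (Exclusion; Sinha et al. 2019).** All interventions are perfect, and each node $i$ has a value $o_i$, not known in advance, that none of them assigns.

Call an intervention *scattered* if its targets form an independent set of size exactly $k$.

**Assumption 2 ($s$-spread).** For every node $a$ and every set $Z$ of at most $s$ nodes, some scattered $t\in T$ has no target in $Z\cup N[a]$. If $t$ can always be chosen with $\pi_t\ge w$, the mixture is *$(s,w)$-spread*.

**Assumption 3 (No adjacent extension).** If $t\subsetneq u$ are both in $T$, no node of $S_u\setminus S_t$ is adjacent to a node of $S_t$.

Assumptions 2 and 3 exclude Examples 1 and 2 respectively. For $k=1$, Assumption 2 says that each $N[a]$ misses more than $s$ targeted nodes, and Assumption 3 always holds.

**Theorem 1 (Identifiability on an unknown network).** Let $\mathcal E,\mathcal E'$ be $k$-mixtures on networks of in-degree at most $d$, with $Q=Q'$. Put
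$$J=\big(k(d+1)\big)^{d+1}(2q)^{(d+1)(d+2)/2}.$$

**(a)** If $Q$ is positive, then $P'/P$ depends on at most $J$ variables.

**(b)** Let $\mathcal E$ be $s$-spread with $s=(d+1)(J+1)$. If $\mathcal E$ satisfies Assumption 1, then $P'=P$. The same holds if the interventions of $\mathcal E$ are soft and $\pi$ is generic.

**(c)** If $P'=P$, both mixtures satisfy Assumptions 1 and 3, and $\pi$ is generic, then $T'=T$, $\pi'=\pi$, and $P'_t=P_t$ for every $t\in T$.

**Proof.** We use two lemmas, proved in Appendix A.

**Lemma 1.** Let $I$ be an independent set of a $k$-mixture.

1. If $|I|>k$, then $\partial_IL=0$. If $|I|=k$, then $\partial_IL$ depends only on $x_{N(I)}$.
2. Suppose Assumption 1 holds, $|I|=k$, and $x_c=o_c$ for every child $c$ of a node of $I$. Then for every assignment $u$ to $I$, with $\pi_u=0$ if $u\notin T$,
$$\partial_I^{u,o}L(x)=\frac{\pi_u}{\prod_{i\in I}\theta_i(u_i\mid x_{\mathrm{Pa}(i)})}.$$

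**Lemma 2.** Let $g$ have degree at most $e$.

1. If $g$ depends on $x_i$, there are a set $U_i\ni i$ of size at most $e$ and a difference $\partial_i$ such that $\partial_ig$ is not identically zero, however the variables outside $U_i$ are fixed.
2. If $g=\log(f/f')$ for positive $f,f'$ of degree at most $K$, where $K\ge1$, then $g$ depends on at most $J(e,K)=K^e(2q)^{e(e+1)/2}$ variables.

Let $R=P'/P$, so that $L=RL'$. The function $\log R$ has degree at most $d+1$. By (1), $L$ and $L'$ have degree at most $k(d+1)$. Let $B$ be the set of variables on which $R$ depends.

*Step 1: $|B|\le J$.* If $Q$ is positive, this is Lemma 2(2). That proves (a), and covers the soft case of (b).

In the perfect case $Q$ may have zeros. Suppose $|B|>J$. Choose $J+1$ variables of $B$, and let $Z$ be the union of their sets $U_i$ from Lemma 2(1), applied to $\log R$. Since $|Z|\le s$, some $t\in T$ has no target in $Z$. Fix $x_{S_t}=t$. On what remains $Q$ is positive, hence so are $L$ and $L'$. The degree bounds persist, and $\log R$ still depends on the $J+1$ chosen variables. This contradicts Lemma 2(2).

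*Step 2: $B$ is empty.* Suppose $a\in B$. The set $B\cup\mathrm{Pa}(B)$ has at most $s$ nodes. Choose a scattered $t\in T$ whose target set $I$ avoids $B\cup\mathrm{Pa}(B)\cup N[a]$.

For $i\in I$, the ratio $R$ does not depend on $x_i$. Hence $p_i'=p_i$, and so $N_i'=N_i$. It follows that $I\cup\{a\}$ is independent in both $H$ and $H'$. By Lemma 1(1), neither $\partial_IL$ nor $\partial_IL'$ depends on $x_a$. Since $R$ does not involve $x_I$, we also have
$$\partial_IL=R\,\partial_IL'.\tag{2}$$

Choose $x,\tilde x$ that differ only at $a$ and have $R(x)\ne R(\tilde x)$. If some $\partial_IL(x)$ is nonzero, then (2) gives $R(x)=R(\tilde x)$, a contradiction. We find such a difference in each case.

- In the perfect case we may take $x$ and $\tilde x$ equal to $o$ outside $B$. All children of nodes of $I$ lie outside $B$, so $\partial_I^{t,o}L(x)>0$ by Lemma 1(2).
- In the soft case each factor $\theta^t_i/\theta_i$ is nonconstant in $x_i$ at every parent configuration, and involves no other variable of $I$. So some $\partial_IL_t(x)$ is nonzero, and $\partial_IL(x)$ is a nonzero linear form in $\pi$. There are finitely many pairs $(t,x)$, and for generic $\pi$ none of these forms vanishes.

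Thus $R$ is constant, and it equals 1 by normalization. This proves (b).

*Step 3: the components agree.* Assume the hypotheses of (c). Then $L=L'$, and $G$ and $G'$ have the same skeleton. The tables of $\mathcal M'$ are determined by $P$ and $G'$, so there are finitely many possible spaces $V'=\operatorname{span}\{L'_u:u\in T'\}$. For each, the set $\{\pi:\sum_t\pi_tL_t\in V'\}$ is a linear subspace of $\mathbb R^T$. A generic $\pi$ avoids the proper ones. We may therefore assume that $L_t\in V'$ for every $t\in T$.

For a partial assignment $u$, let $x^u$ be its completion by the excluded values $o'$ of $\mathcal E'$. For $v\in T'$,
$$L'_v(x^u)\neq0\iff v\subseteq u.\tag{3}$$
The matrix $(L'_v(x^u))_{u,v\in T'}$ is thus triangular with nonzero diagonal. So a function in $V'$ that vanishes at all $x^u$, $u\in T'$, is zero.

Let $t\in T\cap T'$, and choose $c$ so that $f=L_t-cL'_t$ vanishes at $x^t$. Take $u\in T'$. If $u\not\supseteq t$, both terms of $f$ vanish at $x^u$. If $u\supseteq t$, Assumption 3 shows that $x^u$ and $x^t$ agree on $S_t$ and on all nodes adjacent to it, so $f(x^u)=f(x^t)=0$. Hence $f=0$. Taking expectations under $P$ gives $c=1$, so $L_t=L_t'$.

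For each $t\in T\cap T'$, subtract $\min(\pi_t,\pi_t')L_t$ from both sides of $L=L'$. This leaves
$$\sum_{t\in T_0}a_tL_t=\sum_{v\in T_0'}a'_vL'_v,$$
with positive coefficients and disjoint sets $T_0\subseteq T$, $T_0'\subseteq T'$.

If $T_0\cup T_0'$ is nonempty, take a member $t$ with the fewest targets. Say $t\in T_0$; the other case is the same with $o$ in place of $o'$. The left side is positive at $x^t$, so by (3) some $v\in T_0'$ satisfies $v\subseteq t$. Minimality gives $v=t$, contradicting disjointness. Both sets are therefore empty, which proves (c). $\square$

To pass from components to edge directions we need each forced value to be informative. Call $P$ *responsive* if $P(X_b=\beta\mid x_A)$ depends on $x_a$ whenever $a$ is adjacent to $b$, $a\in A\subseteq N_b$ and $\beta\in C_b$. Almost all tables are responsive. Each condition says that some rational function of the tables is nonzero, and it can be met by letting only the edge between $a$ and $b$ carry dependence.

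**Corollary 1.** In Theorem 1(c), let $P$ be responsive and let $a,b$ be adjacent. Suppose some $t\in T$ targets $b$ and has no other target adjacent to $a$ or $b$. Then this edge has the same direction in $G$ and $G'$. If every edge is covered in this way, then $\mathcal M'=\mathcal M$.

**Proof.** On $\{x_{S_t}=t\}$, the variable $x_a$ can enter $L_t$ only through the factor for $b$, and $t$ fixes no parent of $b$. By responsiveness, $L_t$ depends on $x_a$ exactly when $a\to b$ in $G$. The same holds for $L'_t=L_t$ and $G'$. Finally, $P$ and $G$ determine the tables. $\square$

## 3 Aggregate observations and algorithm

In this section $|N_i|\le D$ and $p_i\ge\delta$ for all $i$. Every conditional probability under $P$ of one variable given some others is then at least $\delta$. Put
$$r=(2k+1)(2D+1),\qquad \sigma=w\,\delta^{k(D+2)}.$$
The *influence* of $j$ on a function is the largest change in it that can be caused by changing $x_j$ alone.

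### 3.1 Identifiability from marginals

Define the residuals $\xi_{i,\alpha}=\mathbf 1[X_i=\alpha]-p_i(\alpha\mid X_{N_i})$. A *filter* is a function
$$F=\mathbf 1[X_W=y]\prod_{i\in I}\xi_{i,\alpha_i},$$
where $I$ is an independent set of size $k$ and $W=N(I)$. Its *strength* is $|\mathbb E_QF|$. Weighting by a filter cancels every component except those whose $k$ targets all lie in $I\cup W$. The surviving components follow the baseline everywhere else.

**Lemma 3.** Let $I$ be independent, and let $g$ not involve $x_I$.

1. If $|I|>k$, then $\mathbb E_Q[g\prod_{i\in I}\xi_{i,\alpha_i}]=0$.
2. For a filter $F$ on $I$, $\ \mathbb E_Q[Fg]=\mathbb E_Q[F]\;\mathbb E_P[g\mid X_W=y]$.
3. Under Assumption 1, if $t\in T$ is scattered and $\pi_t\ge w$, some filter on $S_t$ has strength at least $\sigma$.

A filter is built from the unknown baseline, so it has to be guessed. Part 1 provides a test for the guess.

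**Definition 2.** A *candidate* is a graph $H'$ of maximum degree at most $D$ together with functions $p_i'(\alpha\mid x_{N_i'})\in[0,1]$. Let $\xi'_{i,\alpha}$ be its residuals. Its *defect* is the maximum of
$$\Big|\mathbb E_Q\Big[g\prod_{i\in I}\xi'_{i,\alpha_i}\Big]\Big|.$$
The maximum is over sets $I$ of size $k+1$ independent in $H'$, values $\alpha_i$, sets $U\supseteq I\cup N'(I)$ of size at most $r$, and functions $g$ of $x_{U\setminus I}$ with $|g|\le1$.

For fixed $I,\alpha,U$, the maximum over $g$ is a sum of absolute values, computable from the marginal of $Q$ on $U$.

**Lemma 4 (Stability).** Let $\mathcal E$ satisfy Assumption 1 and be $(s,w)$-spread with $s=(3k+1)(4D^2+1)$. Let a candidate have defect at most $\kappa$, and put $\tau=6\delta^{-2D}\kappa^{1/(2k+1)}$. Suppose that for every $i$, each $j\in N_i'$ has influence greater than $2\tau$ on $p_i'$. Then
$$\|p_i'-p_i\|_\infty\le\frac{\kappa+k\tau}{\sigma\delta^{2D}}\qquad\text{for all }i.$$

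Both lemmas are proved in Appendix B.

**Theorem 2.** Let $\mathcal E,\mathcal E'$ be $k$-mixtures with Markov blankets of size at most $D$. Let $\mathcal E$ satisfy Assumption 1 and be $(3k+1)(4D^2+1)$-spread. If $Q$ and $Q'$ have the same marginals of order $r$, then $P=P'$ and $Q=Q'$. For $D=0$, the order $r=2k+1$ cannot be reduced, however large $n$ is.

**Proof.** The graph $H'$ and conditionals $p_i'$ of $\mathcal E'$ form a candidate. Its defect is zero, by Lemma 3(1) for $\mathcal E'$ and the equality of marginals. Its influences are positive by faithfulness. Lemma 4 gives $p_i'=p_i$ for all $i$. So $P'/P$ is unchanged by every single-coordinate move, and $P'=P$.

Now $L-L'$ has degree at most $k(D+1)\le r$. Hence
$$\mathbb E_P(L-L')^2=\mathbb E_Q[L-L']-\mathbb E_{Q'}[L-L']=0,$$
and $Q=Q'$. The lower bound is constructed in Appendix B. $\square$

Theorem 1(c) and Corollary 1 therefore apply to marginals of order $r$. The spread required here is linear in $k$, so for fixed $D$ the baseline can be identifiable even when a constant fraction of the mechanisms is replaced in every sample.

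### 3.2 Learning the baseline

From now on $k,D,\delta$ are fixed, and $c$, $C$ and the constants in $O(\cdot)$ depend only on them. The algorithms are given the numerical bounds in their hypotheses. We write $\widehat{\mathbb E}$ for an expectation computed from the estimated marginal of the variables involved.

**Theorem 3.** Let $\mathcal E$ satisfy Assumption 1 and be $(4k(D+1)^4,w)$-spread. Suppose every $j\in N_i$ has influence at least $\gamma$ on $p_i$, and let $0<\varepsilon\le\gamma\le1$. Suppose each marginal of $Q$ of order $(2k+1)(D+1)^2$ is given with $\ell_1$ error at most
$$\eta=c\,w^{4k+3}\varepsilon^{2k+1}.$$
Then the algorithm below returns $H$, and every marginal $P(x_{N[b]})$ to within $\varepsilon$, in time polynomial in $n$ and $1/\eta$.

By Hoeffding's inequality, aggregating $O(\eta^{-2}\log(n/\zeta))$ samples gives such estimates with probability $1-\zeta$.

**Algorithm.**

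1. List all *seeds* $\hat F=\mathbf 1[X_W=y]\prod_{i\in I}(\mathbf 1[X_i=\alpha_i]-z_i)$. Here $I,W$ are disjoint, $|I|=k$, $|W|\le kD$, and each $z_i\in[0,1]$ is a multiple of $\eta$.
2. For each seed and each $a\notin I\cup W$, put
$$\hat p(x_a\mid x_A)=\frac{\widehat{\mathbb E}\big[\hat F\,\mathbf 1[X_a=x_a,X_A=x_A]\big]}{\widehat{\mathbb E}\big[\hat F\,\mathbf 1[X_A=x_A]\big]},$$
clipped to $[0,1]$. Let $A,A'$ range over sets of at most $D$ nodes outside $I\cup W\cup\{a\}$. Select a smallest $A$ such that $|\hat p(x_a\mid x_A)-\hat p(x_a\mid x_{A\cup A'})|\le\gamma/4$ for all $A'$ and all values.
3. For each pair of seeds, let $N_a'$ be a largest set that either seed selects for $a$, and let $p'_a$ be the corresponding estimate. Skip the pair if anything is undefined. Accept it if the result is a candidate whose neighbours all have influence at least $\gamma/2$ and whose estimated defect is at most $C\eta/w$.
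4. Take any accepted candidate and output its graph. Choose its filter of largest estimated strength, and compute the marginals by formula (4) below.

**Proof of Theorem 3.** There are $O(n^{k(D+1)}\eta^{-k})$ seeds, and each pair takes polynomial time.

*Some pair is accepted.* A ball of radius 4 in $H$ has at most $D^4+1$ nodes. By spread and Lemma 3(3), there are two filters of strength at least $\sigma$ whose sets $I$ are at distance at least 5. Each is uniformly within $k\eta$ of a seed with the same $I,W,y$. For these two seeds, Lemma 3(2) gives
$$\hat p(x_a\mid x_A)=P(x_a\mid x_A,X_W=y)+O(\eta/w),$$
because the denominators have magnitude $\Omega(w)$.

Fix one of the seeds and $a\notin I\cup W$. Then $N_a\cap I=\emptyset$, and the set $N_a\setminus W$ passes the test in Step 2. So if $N_a$ meets $W$, the selected set is smaller than $N_a$.

Suppose instead that $N_a$ avoids $W$, and let $A$ pass. Taking $A'=N_a$ shows that $p_a$ differs by less than $\gamma/2$ from a function of $(x_a,x_A)$. This forces $A\supseteq N_a$, so the selected set is $N_a$.

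Every node is at distance at least 3 from one of the two sets $I$, so the second case occurs for at least one seed. Step 3 thus produces $H'=H$ and $p_a'=p_a+O(\eta/w)$. By Lemma 3(1) the defect is $O(\eta/w)$, and it is estimated to within $\eta$. The pair is accepted if $C$ is large and then $c$ is small.

*Every accepted candidate is accurate.* Its defect is at most $\kappa=(C+1)\eta/w$, for which $\tau=O(c^{1/(2k+1)}w^2\varepsilon)$. For small $c$, Lemma 4 applies and gives
$$\|p_i'-p_i\|_\infty\le\varepsilon_1=O(c^{1/(2k+1)}w\varepsilon).$$
Influences on $p_i$ and $p_i'$ differ by at most $2\varepsilon_1<\gamma/2$, so $H'=H$.

*Removing the conditioning.* The filter chosen in Step 4 is within $k\varepsilon_1$ of a true filter of strength at least $\sigma/2$. Put $V=I\cup W$ and $Y=(N[b]\cup N(V))\setminus V$. Then $|V\cup Y|\le k(D^2+1)+D+1$, so this marginal is available. By Bayes' rule,
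$$P(x_V,x_Y)\ \propto\ P(x_Y\mid X_W=y)\,\frac{P(x_V\mid x_Y)}{P(X_W=y\mid x_Y)}.\tag{4}$$
Lemma 3(2) gives the first factor to within $O(\varepsilon_1/w)$. Changing one coordinate $i\in V$ multiplies $P(x_V\mid x_Y)$ by a ratio of two values of $p_i$, and $N_i\subseteq V\cup Y$. So the candidate gives $P(x_V\mid x_Y)$ to within $O(\varepsilon_1)$. All probabilities in (4) are bounded below by constants. Normalizing and marginalizing yields $P(x_{N[b]})$ with error $O(\varepsilon_1/w)\le\varepsilon$. $\square$

### 3.3 Learning single-node interventions and the graph

Let $k=1$, and write $(b,\beta)$ for the intervention $X_b=\beta$. Let $o$ be any vector of excluded values. For $(b,\beta)\in T$ and a set $A$ of nodes adjacent to $b$, define
$$\Phi_A(x_A)=P(X_b=\beta\mid x_A)\cdot\partial_b^{\beta,o_b}L(x),\qquad x=o\text{ outside }A.$$
Let the *gap* $\mu\le1$ be a lower bound on $\max\Phi_A-\min\Phi_A$ over all such choices in which $A$ contains a child of $b$. Call $P$ *$\lambda$-responsive* if each dependence required by responsiveness has influence at least $\lambda$.

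**Theorem 4.** In Theorem 3 let $k=1$. Suppose that $P$ is $\lambda$-responsive, that every nonempty intervention has proportion at least $w$, and that $\mu>0$. Then the following can be recovered from marginals of order $3(D+1)^2$:

- the skeleton, the nonempty interventions in $T$, and the parents of every target, exactly;
- the proportions and the tables of the targets, to within $\varepsilon$.

If every edge has a targeted endpoint, the whole network is recovered. The running time and the inverse accuracy required are polynomial in $n$ and $1/\min(w,\gamma,\lambda,\mu,\varepsilon)$.

Generic proportions have a positive gap. If the $\pi_{b,\beta}$ are drawn independently with densities at most $\phi$, where $\phi\ge1$, and the empty intervention takes the remaining mass, then one can take $\mu=\Omega(\lambda\zeta/(n\phi))$ with probability $1-\zeta$.

**Proof.** Apply Theorem 3 with accuracy a small constant times $\min(w,\gamma,\lambda,\mu,\varepsilon)$.

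*Skeleton.* Let $a\in N_b$. If $a,b$ are adjacent, all the influences in the definition of responsiveness are at least $\lambda$, in both directions. Otherwise one of them, say $a$, is not a descendant of the other, and its influence is zero for $A=\mathrm{Pa}(b)\cup\{a\}$. Thresholding at $\lambda/2$ separates the two cases.

*Differences of $L$.* We have $Q(x_{N[b]})/P(x_{N[b]})=\mathbb E_P[L\mid x_{N[b]}]$. Given $X_{N_b}$, the variable $X_b$ is independent of the rest under $P$, and $\partial_bL$ depends only on $x_{N_b}$. Hence
$$\partial_bL=\partial_b\,\frac{Q(x_{N[b]})}{P(x_{N[b]})}.$$
We can therefore estimate every single-coordinate difference of $L$.

*Interventions.* Start from any $x$. While some single-coordinate change has an estimated decrease in $L$ of at least $w/2$, make it. Each move truly decreases $L$ by at least $w/4$, and $0\le L\le1/\delta$, so there are at most $4/(w\delta)$ moves.

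At the end, every coordinate holds an excluded value. Otherwise, take the topologically last $b$ with $(b,x_b)\in T$. No other nonzero term of (1) involves $x_b$, so moving $x_b$ to an excluded value would decrease $L$ by at least $w$.

Call the final point $o$. By Lemma 1(2), $\partial_b^{\beta,o_b}L(o)$ is at least $w$ if $(b,\beta)\in T$ and is zero otherwise. This identifies the interventions.

*Parents and proportions.* By Lemma 1(2), $\Phi_{\mathrm{Pa}(b)}$ is the constant $\pi_{b,\beta}$. If $A$ contains a child, $\Phi_A$ varies by at least $\mu$. So $\mathrm{Pa}(b)$ is the largest $A$ whose estimated variation is below $\mu/2$, and the value of $\Phi_A$ gives $\pi_{b,\beta}$. Once the parents of a node $i$ are known, its table follows from $P(x_{N[i]})$.

*The gap.* Let $A$ contain a child of $b$. Choose two assignments to $A$ that differ only at that child and change $P(X_b=\beta\mid x_A)$ by at least $\lambda$. The table entry $\theta_b(\beta\mid\cdot)\le1$ is the same at both. So the change in $\Phi_A$ is a linear form in the nonempty proportions, in which $\pi_{b,\beta}$ has a coefficient of magnitude at least $\lambda$. It is nonzero for generic $\pi$. In the random model it lies in $[-\mu,\mu]$ with probability at most $2\mu\phi/\lambda$. Since $\Phi_A$ involves $o$ only through $o_{N[b]}$, a union bound over $O(n)$ forms finishes the proof. $\square$

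## 4 Conclusion and future work

A mixture of sufficiently spread interventions determines the baseline from which it departs, even if that baseline is never sampled. For generic proportions and under Assumption 3 it also determines its own labels. With bounded Markov blankets, both can be read from aggregate data.

Three limitations remain. Example 1 shows that some spread is necessary, but our thresholds and the exponents in Theorem 3 are large, and we do not claim they are optimal. For $k\ge2$ we learn the baseline efficiently, while for the individual components we prove only identifiability. Finally, we do not know whether marginals of bounded order suffice when only the in-degree is bounded.

## Appendix A. Proofs from Section 2

**Proof of Lemma 1.** Each family is a clique of $H$, so it contains at most one node of $I$. The function $L_t$ involves only the families of its targets. If $|I|>k$, it therefore misses a variable of $I$, and $\partial_IL_t=0$. If $|I|=k$ and $a\notin I\cup N(I)$, then $I\cup\{a\}$ is independent, so $\partial_a\partial_IL=0$. This proves part 1.

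For part 2, $\partial_IL_t$ can be nonzero only if $t$ has $k$ targets and each of their families contains a node of $I$. Each target is then in $I$ or is a child of a node of $I$. Such children lie outside $I$ and hold excluded values. So if one of them is a target, $L_t$ vanishes at every point used by the difference. Only the case $S_t=I$ remains, where
$$L_t=\prod_{i\in I}\frac{\mathbf 1[x_i=t_i]}{\theta_i(t_i\mid x_{\mathrm{Pa}(i)})}.$$
No parent here lies in $I$, and $t_i\ne o_i$. Hence $\partial_I^{u,o}L_t$ is zero unless $t=u$, in which case it equals $1/\prod_i\theta_i(u_i\mid x_{\mathrm{Pa}(i)})$. $\square$

**Proof of Lemma 2.** For part 1, let $U_i\ni i$ be a maximal set for which some $\partial_{U_i}g$ is not identically zero. The degree bound gives $|U_i|\le e$. By maximality this difference depends on no variable, so it is a nonzero constant. Its factor $\partial_i$ has the required property.

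We prove part 2 by induction on $e$, for all $K$. The case $e=0$ is trivial. Let $g$ depend on $m$ variables, and join two of them, $i$ and $j$, if some $\partial_i\partial_jg$ is not identically zero. The function
$$\partial_i^{\alpha,\beta}g=\log\frac{f|_{x_i=\alpha}\;f'|_{x_i=\beta}}{f|_{x_i=\beta}\;f'|_{x_i=\alpha}}$$
has degree at most $e-1$. The numerator and denominator are positive and have degree at most $2K$. By induction it depends on at most $J'=J(e-1,2K)$ variables.

The $q-1$ or fewer differences with a fixed $\beta$ span all differences at $i$. So the graph has maximum degree at most $(q-1)J'$, and it has an independent set $I$ of size at least $m/(qJ')$.

For $i\in I$, the difference $\partial_ig$ from part 1 does not involve $x_I$. At a uniformly random point it is nonzero with probability at least $q^{-(e-1)}$. Some assignment outside $I$ therefore makes at least $m/(q^eJ')$ of these differences nonzero.

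Suppose $m>2Kq^eJ'=J(e,K)$. Then at least $2K+1$ of them are nonzero. Restrict each of $2K+1$ such variables to the two values in its difference, and fix all others. On the resulting cube $\{0,1\}^{2K+1}$ the function $g$ is affine with nonzero slopes, so
$$f(z)=c_0\,f'(z)\prod_i\rho_i^{z_i},\qquad c_0>0,\quad\rho_i\ne1.$$

Define $\Delta_ih=h|_{z_i=1}-h|_{z_i=0}$ and $\Delta'_ih=h|_{z_i=1}-\rho_i\,h|_{z_i=0}$. Any $K+1$ of the $\Delta_i$ together annihilate $f$, because $f$ has degree at most $K$. Any $K+1$ of the $\Delta_i'$ do so too, by the displayed identity and the degree of $f'$. Every term in the expansion of $\prod_i(\Delta_i-\Delta_i')f$ has at least $K+1$ factors of one kind, so the product is zero. But it equals $f(0)\prod_i(\rho_i-1)\ne0$, a contradiction. $\square$

## Appendix B. Proofs from Section 3

**Proof of Lemma 3.** Under $P$, given the variables $X_{-I}$ outside $I$, the $X_i$ with $i\in I$ are independent with laws $p_i$. For a function $h$ of one such variable,
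$$\mathbb E_P[h\,\xi_{i,\alpha}\mid X_{-I}]=-\sum_{u\in C_i}p_i(\alpha)p_i(u)\,\partial_i^{u,\alpha}h.$$
Applying this in each coordinate gives
$$\mathbb E_P\Big[L\prod_{i\in I}\xi_{i,\alpha_i}\,\Big|\,X_{-I}\Big]=(-1)^{|I|}\sum_{u}\partial_I^{u,\alpha}L\ \prod_{i\in I}p_i(\alpha_i)p_i(u_i),\tag{5}$$
where $u$ ranges over assignments to $I$. By Lemma 1(1), the right side is zero if $|I|>k$, and is a function of $X_W$ if $|I|=k$. Since $Q=PL$, parts 1 and 2 follow.

For part 3 take $I=S_t$, $\alpha=o_I$ and $y=o_W$. By Lemma 1(2), every summand in (5) is nonnegative at $X_W=y$, and the one with $u=t$ is at least $w\delta^{2k}$. Finally, $P(X_W=y)\ge\delta^{kD}$. $\square$

**Proof of Lemma 4.** Let $\Gamma=H\cup H'$. It has maximum degree at most $2D$, so its balls of radius 2 have at most $4D^2+1$ nodes. Call $i$ *bad* if $\|p_i'-p_i\|_\infty>\tau$.

*There are at most $3k(4D^2+1)$ bad nodes.* Otherwise we can greedily choose $3k+1$ bad nodes with disjoint closed neighbourhoods in $\Gamma$. Each intervention leaves at least $2k+1$ of these neighbourhoods free of targets. Since $\binom{3k+1}{2k+1}\le8^k$, some set $\Lambda$ of $2k+1$ chosen nodes has all its neighbourhoods free of targets in components of total weight at least $8^{-k}$.

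For each $i\in\Lambda$, choose $\alpha_i$ and values of its $\Gamma$-neighbours at which $|p_i'-p_i|>\tau$. Let $\Omega$ be the event that all these neighbours take the chosen values. An untargeted variable takes any given value with probability at least $\delta$, conditionally on its predecessors in a topological order. Hence $Q(\Omega)\ge8^{-k}\delta^{2D(2k+1)}$.

On $\Omega$, each $\xi_{i,\alpha_i}-\xi'_{i,\alpha_i}$ is a constant of magnitude greater than $\tau$. Therefore
$$\Big|\mathbb E_Q\Big[\mathbf 1_\Omega\prod_{i\in\Lambda}(\xi_{i,\alpha_i}-\xi'_{i,\alpha_i})\Big]\Big|>\tau^{2k+1}8^{-k}\delta^{2D(2k+1)}\ge4^k\kappa.\tag{6}$$
Now expand the product. Terms with at least $k+1$ unprimed factors vanish by Lemma 3(1). Each of the other $4^k$ terms has at least $k+1$ primed factors and involves at most $r$ variables. Absorbing its remaining factors into $g$ in Definition 2 bounds it by $\kappa$. This contradicts (6).

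*All nodes are accurate.* Fix $a$. The bad nodes and the $\Gamma$-ball of radius 2 around $a$ together number at most $s$. By spread and Lemma 3(3), there is a filter $F$ of strength at least $\sigma$ whose set $I$ avoids them.

For $i\in I$, a node outside $N[i]$ has influence at most $2\tau$ on $p_i'$. So $N_i'\subseteq N_i$, and $I\cup\{a\}$ is independent in $H'$. Also, $I\cup W$ is disjoint from $a$ and from its set $\Gamma(a)$ of neighbours.

Let $F'$ be $F$ with primed residuals, so that $|F-F'|\le k\tau$. For any values $\beta$ and $z$, put $g=\mathbf 1[X_{\Gamma(a)}=z]\,\xi'_{a,\beta}$. The function $F'g$ has the form in Definition 2 and involves at most $k(D+1)+2D+1\le r$ variables. Hence $|\mathbb E_Q[Fg]|\le\kappa+k\tau$. On the other hand, Lemma 3(2) gives
$$\mathbb E_Q[Fg]=\mathbb E_Q[F]\cdot P(X_{\Gamma(a)}=z\mid X_W=y)\cdot\big(p_a(\beta\mid z)-p_a'(\beta\mid z)\big).$$
The first two factors have magnitudes at least $\sigma$ and $\delta^{2D}$. The bound follows. $\square$

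**Proof of the lower bound in Theorem 2.** Let the baseline consist of independent $\pm1$ variables of mean $-\varepsilon$. Put
$$c_j=\binom kj\Big/\binom{2k}j\quad(0\le j\le k),\qquad c_j=0\quad(j>k),\qquad m_j=c_j\Big(\frac{2\varepsilon}{1+\varepsilon}\Big)^j.$$
For each $S\subseteq[n]$ with $|S|\le k$, force the variables in $S$ to $+1$ with proportion
$$\pi_S=\sum_{V\supseteq S}(-1)^{|V\setminus S|}m_{|V|}.$$
For small $\varepsilon$ the term $V=S$ dominates, so every $\pi_S$ is positive. By Möbius inversion, $\sum_{S\supseteq V}\pi_S=m_{|V|}$. In particular the proportions sum to one. This mixture satisfies Assumptions 1 and 3 and is $(n-k-1)$-spread.

For a set $U$ of at most $2k$ variables,
$$\mathbb E_Q\prod_{i\in U}X_i=\sum_S\pi_S\prod_{i\in U}\big(-\varepsilon+(1+\varepsilon)\mathbf 1[i\in S]\big)=(-\varepsilon)^{|U|}\sum_{V\subseteq U}(-2)^{|V|}c_{|V|}.$$
Place $U$ inside a set of size $2k$, and let $A$ be a uniformly random half of that set. Then $c_{|V|}=\Pr[V\subseteq A]$, so the last sum equals $\mathbb E(-1)^{|U\cap A|}$. Replacing $A$ by its complement shows that this is zero when $|U|$ is odd.

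All odd moments of order at most $2k$ thus vanish. So $Q$ has the same marginals of order $2k$ as its image under $x\mapsto-x$. That image is a $k$-mixture satisfying the same assumptions, and its baseline has means $+\varepsilon$. $\square$
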